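# Perfect Discrimination of Quantum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two quantum channels can sometimes be told apart with certainty after finitely many uses, and Duan, Feng and Ying determined when. For networks with intermediate access points the problem is harder, because different uses can be interleaved. We solve it for all finite-dimensional networks described by quantum combs. An adaptive strategy with a fixed order of operations can discriminate two networks perfectly if and only if three explicit linear-algebraic obstructions are absent. The first two characterize when the Chernoff exponent is finite, and they are the only obstructions to perfect discrimination by non-causal strategies.

Interleaving is essential. We give two superchannels that are discriminated perfectly by two braided uses, but by no combination of parallel, successive and nested uses, however many. As an application, we characterize the multi-round quantum games in which a player can be certain to win at least one of finitely many concurrent repetitions.

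## 1 Introduction

Two non-orthogonal quantum states cannot be discriminated perfectly from any finite number of copies. The error decays at most exponentially, at the rate given by the quantum Chernoff bound [1, 2].

Channels behave differently. Distinct unitary channels can be discriminated perfectly with finitely many uses [3], and for some other pairs this is possible only adaptively [4]. Duan, Feng and Ying found the exact criterion [5]. Yu and Zhou studied when the Chernoff exponent is finite [6]. Vence-Nogueira recently completed the picture by finding an intermediate regime, in which the error decays doubly exponentially but never vanishes [7]. The asymmetric Stein exponent, in contrast, is the same for parallel, adaptive and non-causal strategies [8, 9].

A network has several components linked by an inaccessible memory, and the experimenter can act between them. Discrimination from one copy was treated in [10]. Hirche initiated the study of many copies [11] and observed that they can be arranged in ways that have no analogue for channels. One copy can be nested inside another, or two can be braided, so that the second starts before the first ends and finishes after it. In discussing the Stein exponent, he asked whether braiding can outperform nesting. He also raised symmetric discrimination and non-causal strategies as open directions.

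In this work we consider the symmetric setting and determine, for every pair of finite-dimensional combs:

- whether the Chernoff exponent is finite;
- whether some adaptive strategy, with an arbitrary fixed interleaving, is perfect;
- whether some non-causal strategy is perfect.

The answers are collected in Theorem 3.3. We also show that braiding can achieve zero error where no mixture of nested and successive uses can. This answers the zero-error version of Hirche's question. We do not address the Stein exponent.

As in [5], the decisive step is to produce output states whose supports intersect trivially. For channels, one use does this whenever many uses do. For networks that is false, because a copy that is still open can be steered by other copies. Quantum hedging [12] and the conclusive exclusion of product states [13, 14] are known instances of such collective effects. We show that further copies can be used to apply any injective filter to the experimenter's register, and also to restore directions that an earlier choice of input had removed. The second operation is where uses have to cross. Together they match our converse bounds.

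The paper is organized as follows. Section 2 fixes notation. Section 3 defines the obstructions and states the main theorem. Sections 4 and 5 prove the converse bounds and achievability. Section 6 separates the classes of strategies by examples, Section 7 treats hedging, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Setup

All Hilbert spaces are finite-dimensional, logarithms are binary, and tensor factors are reordered without comment. We write $P_U$ for the projector onto $U$, and $P_U^\perp=1-P_U$. For maps with a common domain, $\tau\oplus\sigma$ denotes $v\mapsto(\tau v,\sigma v)$.

For subspaces $Q\subseteq F\otimes Y$ and $W\subseteq F\otimes X$, define subspaces of $F$ by
$$\operatorname{marg}Q=\operatorname{supp}\operatorname{Tr}_YP_Q,\qquad \operatorname{core}W=\{f:f\otimes X\subseteq W\}=\ker\operatorname{Tr}_XP_W^\perp .$$
Thus $\operatorname{marg}Q$ is the smallest $W'$ with $Q\subseteq W'\otimes Y$. The core of a tensor product is the tensor product of the cores.

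A linear map $\tau$ *separates* subspaces $\Lambda_1,\Lambda_2$ if $\tau\Lambda_1\cap\tau\Lambda_2=0$. We use three elementary facts.

- **(F1)** If $\tau$ separates $\Lambda_1,\Lambda_2$, then $\tau\otimes\sigma$ separates $\Lambda_1\otimes F,\Lambda_2\otimes F$ for every map $\sigma$ on $F$.
- **(F2)** The kernel of $\tau\otimes\sigma$ on $\Lambda\otimes\Sigma$ is $(\Lambda\cap\ker\tau)\otimes\Sigma+\Lambda\otimes(\Sigma\cap\ker\sigma)$.
- **(F3)** Since $S_1^{\otimes n}\cap S_2^{\otimes n}=(S_1\cap S_2)^{\otimes n}$, any map with this kernel separates $S_1^{\otimes n},S_2^{\otimes n}$.

### 2.2 Quantum networks and strategies

A $k$-comb consists of $k$ channels linked by memory, with inputs $X_t$ and outputs $Y_t$. Channels have $k=1$ and superchannels have $k=2$. Put
$$H_0=\mathbb C,\qquad H_t=H_{t-1}\otimes X_t\otimes Y_t,\qquad H=H_k,$$
and let $d_X$ and $d_Y$ be the total input and output dimensions. Call an operator $C$ on $H$ *normalized* if there are operators $C_t$ on $H_t$ with
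$$C_k=C,\qquad \operatorname{Tr}_{Y_t}C_t=C_{t-1}\otimes1_{X_t},\qquad C_0=1 .$$
The Choi operators of combs are exactly the positive normalized operators [15, 16]. One of them, $1/d_Y$, is positive definite. Hence every normalized operator, Hermitian or not, is a complex affine combination of combs.

We fix two combs $\Theta_1,\Theta_2$ with Choi operators $J_1,J_2$, and write
$$S_i=\operatorname{supp}J_i,\qquad P_i=P_{S_i},\qquad K=S_1\cap S_2 .$$

A *schedule* for $n$ copies is a word in which each copy occurs $k$ times. It gives the order in which the components are used. An *adaptive strategy* consists of a schedule and arbitrary operations between the components. These are the fully general adaptive strategies of [11].

We may purify all operations. A *step* then applies an isometry $V:R\to X\otimes R'$ to the experimenter's register $R$ and feeds $X$ into the next component, leaving the register $R'\otimes Y$. We record the strategy as a linear map $\tau$ from the Choi space of the components used so far to the current register. Initially $\tau=1$ on $\mathbb C$. A step replaces $\tau$ by $\tau'\otimes1_Y$, where
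$$\tau'(f\otimes|x\rangle)=(\langle x|\otimes1)V\tau f. \tag{1}$$
The final state is $\rho_i=\tau J_i^{\otimes n}\tau^\dagger$, with support $\tau S_i^{\otimes n}$.

The operator $T=\tau^\dagger\tau$ is the *tester* of the strategy. The testers of a given schedule form a convex set. For one copy, they are exactly the positive operators with $\operatorname{Tr}TJ=1$ for all combs $J$ [10, 15, 16]. An example is $\omega=1/d_X$.

A schedule is *non-crossing* if it has no subsequence $abab$ with $a\ne b$. For superchannels, this class contains the successive and nested strategies of [11], hence the parallel ones, and all their recursive combinations. The braided schedule $1212$ is the smallest crossing one.

A *non-causal strategy* is any linear map $\tau$ on $H^{\otimes n}$ such that $\operatorname{Tr}\tau(J^{(1)}\otimes\dots\otimes J^{(n)})\tau^\dagger=1$ for all combs $J^{(1)},\dots,J^{(n)}$. This includes the adaptive strategies and, for channels, gives the general testers of [17]. By multilinearity,
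$$\operatorname{Tr}\tau C^{\otimes n}\tau^\dagger=1\quad\text{for every normalized }C. \tag{2}$$

The error of a strategy is $\frac12-\frac14\|\rho_1-\rho_2\|_1$, and the strategy is *perfect* if this is zero. If $p_n$ is the optimal error within a class of strategies, the Chernoff exponent of the class is $\liminf_n-\frac1n\log p_n$.

### 2.3 Linear strategies

A *continuation* is a sequence of steps that starts from a given register and may open fresh copies. A *linear* strategy or continuation is one in which the maps $V$ are only required to be injective. Those with isometric $V$ are called *physical*. In either case, (1) gives
$$\tau'(f\otimes X)=0\iff\tau f=0. \tag{3}$$
Injective maps on the register may be inserted freely in a linear strategy. They can be absorbed into the next step, and at the end they do not affect kernels or separation. We enlarge registers whenever needed. The following operations will be used throughout.

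- **(L1) Replacement.** If $\tau$ and $\sigma$ have the same kernel on $\Lambda$, an injective map turns $\tau$ into a map that agrees with $\sigma$ on $\Lambda$. Indeed, $\tau v\mapsto\sigma v$ is well defined and injective on $\tau\Lambda$, and extends injectively.
- **(L2) Transparent steps.** Feeding in half of a maximally entangled state is physical, and turns $\tau$ into a multiple of $\tau\otimes1$. The transparent strategy has tester $\omega^{\otimes n}$ for every schedule.
- **(L3) Branching.** Continuations with the same schedule can be run on the summands of a direct sum of registers. The result is physical if each of them is. Two continuations that complete the same single open copy, each with its own fresh copies, can be given a common schedule: each treats the fresh copies of the other transparently.
- **(L4) Prescribing a kernel.** If $\ker\tau=\operatorname{core}W$, a linear step produces $\tau'$ with kernel $W$. To see this, apply (L1) to $f\mapsto\sum_x|x\rangle\otimes P_W^\perp(f\otimes|x\rangle)$, whose kernel is $\operatorname{core}W$. Here $X$ may also be the joint input of several copies.

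## 3 Obstructions to perfect discrimination

Define subspaces $K_t\subseteq H_t$ by
$$K_k=K,\qquad K_{t-1}=\operatorname{core}(\operatorname{marg}K_t), \tag{4}$$
where $\operatorname{marg}$ removes $Y_t$ and $\operatorname{core}$ removes $X_t$. A *pair of level $t$* is a pair of subspaces $Z\subseteq Q\subseteq H_t$.

**Definition 3.1.** A pair $(Z,Q)$ of level $k$ is *persistent* if
$$Q=Z+(Q\cap S_1)=Z+(Q\cap S_2).$$
A pair $(Z,Q)$ of level $t<k$ is persistent if there is a chain
$$Z\otimes X_{t+1}=W_0\subseteq W_1\subseteq\dots\subseteq W_h=Q\otimes X_{t+1}$$
and there are persistent pairs $(W_{j-1}\otimes Y_{t+1},Q_j)$ of level $t+1$ with $\operatorname{marg}Q_j=W_j$, for $1\le j\le h$.

Informally, once the experimenter has excluded the histories in $Z$, those in $Q$ can be continued so as to look the same under both hypotheses. If the experimenter avoids one link of the chain, the next becomes available. All links stay inside $Q\otimes X_{t+1}\otimes Y_{t+1}$, so an earlier choice is never revised.

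**Definition 3.2.** The three obstructions are the following.

- **(O1)** Some normalized operator $C$ satisfies $C=P_1CP_2$.
- **(O2)** $K_0\neq0$.
- **(O3)** The pair $(0,\mathbb C)$ of level $0$ is persistent.

**Theorem 3.3.** *Let $\Theta_1,\Theta_2$ be finite-dimensional $k$-combs.*

1. *If (O1) or (O2) holds, there is $c>0$ such that every strategy on $n$ copies, even a non-causal one, has error at least $c^n$.*
2. *If (O1) and (O2) both fail, then non-crossing strategies have infinite Chernoff exponent, and some non-causal strategy on finitely many copies is perfect.*
3. *Some adaptive strategy on finitely many copies is perfect if and only if (O1), (O2) and (O3) all fail.*

*Which row of Table 1 applies can be decided with $(\dim H)^{O(k)}$ exact arithmetic operations and zero tests.*

| Obstructions present | Chernoff exponent | Perfect adaptive strategy | Perfect non-causal strategy |
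|---|---|---|---|
| (O1) or (O2) | finite | no | no |
| only (O3) | infinite | no | yes |
| none | infinite | yes | yes |

*Table 1. Summary of results. The second column holds for non-crossing, adaptive and non-causal strategies alike.*

For channels with Kraus operators $A_a$ and $B_b$, (O1) says that $1\in\operatorname{span}\{B_b^\dagger A_a\}$. In the terminology of [7], (O2) then says that the height is one and (O3) that it is finite. So for $k=1$, part 3 is the theorem of [5], and the examples in [7] show that the middle row occurs.

## 4 Converse bounds

### 4.1 Exponential bounds for all strategies

We first put (O2) in a form similar to (O1).

**Lemma 4.1.** *(O2) holds if and only if some normalized operator has its range in $K$.*

*Proof.* If $C_t$ has range in $K_t$, then $C_{t-1}\otimes1=\operatorname{Tr}_{Y_t}C_t$ has range in $\operatorname{marg}K_t$. So $C_{t-1}$ has range in $K_{t-1}$, and $C_0=1$ forces $K_0\ne0$.

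Conversely, let $K_0=\mathbb C$ and $C_0=1$. Given $C_{t-1}$ with range in $K_{t-1}$, put $G=\operatorname{Tr}_{Y_t}P_{K_t}$ and, with the generalized inverse,
$$C_t=P_{K_t}\big(G^{-1}(C_{t-1}\otimes1_{X_t})\otimes1_{Y_t}\big).$$
This has range in $K_t$. Since $K_{t-1}\otimes X_t\subseteq\operatorname{supp}G$, its partial trace is $C_{t-1}\otimes1$. ∎

*Proof of Theorem 3.3, part 1.* Under (O1) we follow the argument for channels in [6]. Write $C=J_1^{1/2}MJ_2^{1/2}$ and $A_i=\tau(J_i^{1/2})^{\otimes n}$, so that $\rho_i=A_iA_i^\dagger$. By (2),
$$1=|\operatorname{Tr}M^{\otimes n}A_2^\dagger A_1|\le\|M\|^n\,\|\sqrt{\rho_1}\sqrt{\rho_2}\|_1 .$$
The error is at least $\frac14\|\sqrt{\rho_1}\sqrt{\rho_2}\|_1^2$ [18], which gives the claim.

Under (O2), take a normalized $C=P_KC$. By (2) and Cauchy–Schwarz,
$$1\le\operatorname{Tr}\big(\tau P_K^{\otimes n}\tau^\dagger\big)\operatorname{Tr}\big(\tau(C^\dagger C)^{\otimes n}\tau^\dagger\big)\le\operatorname{Tr}\big(\tau P_K^{\otimes n}\tau^\dagger\big)\big(d_Y\|C\|^2\big)^n, \tag{5}$$
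where the last step uses that $1/d_Y$ is a comb. Choose $\mu>0$ with $J_1,J_2\ge\mu P_K$. Both output states dominate $\mu^n\tau P_K^{\otimes n}\tau^\dagger$, and the error is at least half the trace of this operator. ∎

### 4.2 A converse for adaptive strategies

**Theorem 4.2.** *If (O3) holds, then $\tau S_1^{\otimes n}\cap\tau S_2^{\otimes n}\ne0$ for every adaptive strategy $\tau$.*

*Proof.* We follow the schedule and maintain, for each copy $c$, a persistent pair $(Z_c,Q_c)$ at the level that copy has reached. The current map $\tau$ will satisfy
$$\tau\Big(\bigotimes_cQ_c\Big)\ne0,\qquad\tau\Big(Z_c\otimes\bigotimes_{c'\ne c}Q_{c'}\Big)=0\quad\text{for all }c. \tag{6}$$
Initially all pairs are $(0,\mathbb C)$.

Suppose that the next step advances copy $c$. Let $O=\bigotimes_{c'\neq c}Q_{c'}$, and let $W_j$ and $Q'_j$ be the subspaces that witness the persistence of $(Z_c,Q_c)$. By (3) and (6),
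$$\tau'(W_0\otimes O)=0,\qquad\tau'(W_h\otimes O)\ne0 .$$
Take the least $j$ with $\tau'(W_j\otimes O)\ne0$, and give copy $c$ the pair $(W_{j-1}\otimes Y,Q'_j)$.

The new map $\tau'\otimes1_Y$ annihilates $W_{j-1}\otimes Y\otimes O$. It does not annihilate $Q'_j\otimes O$, because $\operatorname{marg}Q'_j=W_j$. The vanishing conditions for the other copies persist by (3), because $Q'_j\subseteq Q_c\otimes X\otimes Y$. So (6) is preserved.

At the end, $Q_c=Z_c+(Q_c\cap S_i)$ for both $i$. By (6), the nonzero space $\tau(\bigotimes_cQ_c)$ equals $\tau(\bigotimes_c(Q_c\cap S_i))$, and thus lies in both supports. ∎

Together with part 1, this proves the necessity in part 3.

## 5 Achievability

Throughout this section we assume that (O1) and (O2) fail.

### 5.1 Two tools

The affine space of normalized operators does not meet the linear space of operators $P_1MP_2$. Hence some linear functional equals $1$ on the former and $0$ on the latter. This gives an operator $T_0$ with
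$$\operatorname{Tr}T_0J=1\ \text{ for all combs }J,\qquad P_2T_0P_1=0 .$$
Write $T_0=\omega+\Delta_1+\mathrm i\Delta_2$ with $\Delta_1,\Delta_2$ Hermitian. Then $\operatorname{Tr}\Delta_aJ=0$ for all combs. We can therefore fix $\varepsilon\in(0,1)$ such that the four operators $\omega\pm\varepsilon\Delta_a$ are positive definite testers. Since $P_KT_0P_K=0$, we also have
$$P_K(\omega+\varepsilon\Delta_1)P_K=(1-\varepsilon)P_K\omega P_K. \tag{7}$$

The first tool extends the final step of the protocol in [5] to combs. It shows that separating the supports suffices for perfect discrimination.

**Lemma 5.1.** *Let $A_1,A_2$ be subspaces with $A_1\cap A_2=0$. There is $r$ such that one use of $\Theta_i$, together with a register in any state supported on $A_i^{\otimes r}$, determines $i$ with certainty.*

*Proof.* Let $\Pi_i$ project onto $A_i^{\otimes r}$. Then $z=\|\Pi_2\Pi_1\|$ tends to zero as $r$ grows. Let $N_i$ be the identity on $A_i^{\otimes r}$, and zero on the other of the two spaces and on the orthogonal complement of their sum. Then $\|N_i\|\le(1-z^2)^{-1/2}$, and $B=N_2^\dagger N_1$ satisfies
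$$\|B\|\le\frac z{1-z^2},\qquad\Pi_2B\Pi_1=\Pi_2\Pi_1,\qquad\Pi_2B^\dagger\Pi_1=0 .$$
Put $B_1=B+B^\dagger$ and $B_2=\mathrm i(B-B^\dagger)$. For large $r$, the four operators $E_{a,\pm}=\frac14(1\pm2B_a/\varepsilon)$ form a POVM. Apply the isometry $\bigoplus_{a,\pm}E_{a,\pm}^{1/2}$ to the register, and use the tester $\omega\pm\varepsilon\Delta_a$ on the corresponding summand. The resulting map $\tau$ has
$$\tau^\dagger\tau=1\otimes\omega+B_1\otimes\Delta_1+B_2\otimes\Delta_2 .$$
Therefore $(\Pi_2\otimes P_2)\tau^\dagger\tau(\Pi_1\otimes P_1)=\Pi_2\Pi_1\otimes P_2T_0P_1=0$, and the outputs are orthogonal. ∎

The second tool uses fresh copies to implement a filter on the part of their output that lies in both supports. For $0<\delta<1$, a *$\delta$-damper on $m$ copies* is a tester $T$ with a non-crossing schedule such that
$$P_K^{\otimes m}\,T\,P_K^{\otimes m}=\delta\,d_X^{-m}P_K^{\otimes m}.$$
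By (7), the testers $(\omega+\varepsilon\Delta_1)^{\otimes m}$ are positive definite dampers with arbitrarily small $\delta$.

**Lemma 5.2.** *Let $T$ be a $\delta$-damper on $m$ copies, and let $V:R\to\tilde R$ satisfy $\delta\le V^\dagger V\le1$. There is a physical continuation with the schedule of $T$ whose map*
$$\Gamma_1\oplus\Gamma_2:R\otimes H^{\otimes m}\to(\tilde R\otimes K^{\otimes m})\oplus R''$$
*equals $(d_X^{-m/2}V\otimes1)\oplus0$ on $R\otimes K^{\otimes m}$. If $T$ is positive definite, then $\ker\Gamma_2=R\otimes K^{\otimes m}$.*

*Proof.* Diagonalize $V^\dagger V=\sum_j\lambda_j|j\rangle\langle j|$. Let $T_j$ be a convex combination of $T$ and $\omega^{\otimes m}$ whose compression to $K^{\otimes m}$ is $\lambda_jd_X^{-m}$. Run $T_j$ controlled on $|j\rangle$.

The resulting map $\Gamma$ has $\Gamma^\dagger\Gamma=\sum_j|j\rangle\langle j|\otimes T_j$. On $R\otimes K^{\otimes m}$ it therefore equals $d_X^{-m/2}V\otimes1$ followed by an isometry. Split the register into $\Gamma(R\otimes K^{\otimes m})$ and its orthogonal complement $R''$, and undo that isometry on the first summand. If $T$ is positive definite, then $\Gamma$ is injective, which gives the last claim. ∎

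### 5.2 Non-crossing strategies

A copy has $k$ components but only $k-1$ access points. Placing a damper in each access point turns out to yield $k$ factors of $\delta$.

**Lemma 5.3.** *There are $\delta$-dampers on $m$ copies with $\frac1m\log\frac1\delta$ arbitrarily large.*

*Proof.* Let $W_t=\operatorname{marg}K_t$ and, for $0<\eta\le1$, let $A_t=P_{W_t}^\perp+\eta P_{W_t}$. The kernel of $\operatorname{Tr}_{X_t}P_{W_t}^\perp$ is $K_{t-1}$. So there are constants $0<a\le1\le b$, independent of $\eta$, with
$$a\big(P_{K_{t-1}}^\perp+\eta P_{K_{t-1}}\big)\le\operatorname{Tr}_{X_t}A_t\le b .$$
For $t\ge2$ we have $K_{t-1}\subseteq W_{t-1}\otimes Y_{t-1}$ and $A_{t-1}\ge\eta$. Hence
$$a\,A_{t-1}\otimes1\le\operatorname{Tr}_{X_t}A_t\le\frac b\eta\,A_{t-1}\otimes1. \tag{8}$$

Put $\gamma_1=1/\operatorname{Tr}A_1$ and $\gamma_t=\gamma_{t-1}\eta/b$. Since $K_0=0$, we have $W_1\ne X_1$ and thus $\gamma_1\le1$. The invertible maps $\tau_t'=(\gamma_tA_t)^{1/2}$ determine, through (1), a linear strategy $V_1,\dots,V_k$ on one copy. Here $V_1$ is a unit vector, and (8) gives $a\eta/b\le V_t^\dagger V_t\le1$ for $t\ge2$. As $K\subseteq W_k\otimes Y_k$, the final map acts on $K$ as the scalar $(\gamma_k\eta)^{1/2}$.

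For $k=1$ this strategy is physical, and we let $\eta\to0$. For $k\ge2$, take a $\delta$-damper on $m$ copies with $\delta$ small, and set $\eta=b\delta/a$. Implement each of $V_2,\dots,V_k$ by Lemma 5.2, continuing transparently on the second summands. The schedule is non-crossing, and we obtain a $\delta'$-damper on $m'$ copies with
$$m'=(k-1)m+1,\qquad\delta'=d_X\gamma_k\eta\le d_X\,b\,(\delta/a)^k .$$
For $m\ge3$ and sufficiently small $\delta$, this gives $m'\le(k-\frac23)m$ and $\log\frac1{\delta'}\ge(k-\frac13)\log\frac1\delta$. Iterating proves the claim. ∎

**Theorem 5.4.** *If (O1) and (O2) fail, non-crossing strategies have infinite Chernoff exponent.*

*Proof.* Let $\tau_T$ realize a $\delta$-damper on $m$ copies, let $\tau_\omega$ be the transparent strategy with the same schedule, and put $\theta=\sqrt\delta$. Consider
$$\tau=\sqrt{1-\theta}\,\tau_T\oplus\sqrt\theta\,\tau_\omega .$$
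This map is injective, so the supports $A_i=\tau S_i^{\otimes m}$ intersect in $A=\tau K^{\otimes m}$.

Let $E$ project onto the first summand. The damper property gives $\|EP_A\|^2\le\delta/\theta=\theta$, and so
$$P_A\le2EP_AE+2(1-E)P_A(1-E)\le2\theta+2(1-E).$$
Since $\operatorname{Tr}(1-E)\rho_i=\theta$, we get $\operatorname{Tr}P_A\rho_i\le4\theta$.

Measure $\{P_A,P_A^\perp\}$. The second outcome leaves a state supported on $A_i\cap A^\perp$, and these two spaces intersect trivially. By Lemma 5.1, a fixed number $r$ of such outcomes and one more use determine $i$. In $N$ independent repetitions, fewer than $r$ such outcomes occur with probability at most $N^{r-1}(4\theta)^{N-r+1}$. The exponent is therefore at least $\frac1m(\frac12\log\frac1\delta-2)$, which is unbounded by Lemma 5.3. ∎

### 5.3 Fully general adaptive strategies

We now prove the sufficiency in part 3. First we show that it is enough to find a linear strategy that separates the supports.

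**Lemma 5.5.** *Suppose that a linear continuation turns a map $\sigma$ into one that separates $\Lambda_1,\Lambda_2$. Then, for some $m$, a physical continuation with $m$ additional copies turns $\sigma$ into a map that separates $\Lambda_1\otimes S_1^{\otimes m}$ and $\Lambda_2\otimes S_2^{\otimes m}$.*

*Proof.* We use induction on the number of steps, the case of no steps being trivial. Let $V$ be the first step, scaled so that $V^\dagger V\le1$. By the induction hypothesis, and after absorbing its additional copies into $\Lambda_i$, we may assume that all later steps are physical. Let $\varphi$ be the resulting map, which separates $\Lambda_1,\Lambda_2$.

Implement $V$ by Lemma 5.2, with a positive definite damper on $m$ copies. On the first summand, feed in the input and continue as before. On the second, continue transparently. Call the final map $\Phi_1\oplus\Phi_2$, and let $q=P_{K^{\otimes m}}^\perp$. Then $\Phi_2$ has the same kernel as $\sigma\otimes1\otimes q$. On vectors whose additional copies lie in $K^{\otimes m}$, the map $\Phi_1$ is a multiple of $\varphi\otimes1$.

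Suppose that $v_i\in\Lambda_i\otimes S_i^{\otimes m}$, for $i=1,2$, have the same image. Then they have the same image under $\sigma\otimes1\otimes q$, which is zero by (F1) and (F3). By (F2), $v_i=u_i+w_i$, where $u_i$ is annihilated by $\sigma\otimes1\otimes1$ and $w_i\in\Lambda_i\otimes K^{\otimes m}$.

Every continuation of $\sigma$ annihilates $u_i$. The common image is therefore a multiple of $(\varphi\otimes1)w_1=(\varphi\otimes1)w_2$, which is zero by (F1). ∎

Next we turn the failure of (O3) into a structure on which we can use induction.

**Definition 5.6.** The *resolvable* pairs form the smallest family closed under the following rules, where $X=X_{t+1}$ and $Y=Y_{t+1}$.

- **(R1)** A pair $(Z,U)$ of level $k$ is resolvable if $((S_1\cap U)+Z)\cap((S_2\cap U)+Z)=Z$.
- **(R2)** If $U\subseteq H_t$, $W\subseteq U\otimes X$, and $(W\otimes Y,U\otimes X\otimes Y)$ is resolvable, then so is $(\operatorname{core}W,U)$.
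- **(R3)** If $(Z,U')$ and $(U',U)$ are resolvable, then so is $(Z,U)$.

**Lemma 5.7.** *For every pair $(Z,U)$, either it is resolvable or there is a persistent pair $(Z,Q)$ with $Z\subsetneq Q\subseteq U$. In particular, if (O3) fails, then $(0,\mathbb C)$ is resolvable.*

*Proof.* We use downward induction on the level $t$ and, within a level, induction on $\dim U$.

For $t=k$, let $Q$ be the intersection in (R1). The pair $(Z,Q)$ is persistent, and (R1) applies if $Q=Z$.

For $t<k$, start with $W=Z\otimes X$ and apply the induction hypothesis to $(W\otimes Y,U\otimes X\otimes Y)$. If it yields a persistent pair $(W\otimes Y,Q')$ with $Q'\ne W\otimes Y$, replace $W$ by the strictly larger space $\operatorname{marg}Q'\subseteq U\otimes X$ and repeat. Eventually $(W\otimes Y,U\otimes X\otimes Y)$ is resolvable.

Put $U'=\operatorname{core}W$. Then $Z\subseteq U'\subseteq U$, and $(U',U)$ is resolvable by (R2). If $U'=Z$, we are done. If $U'=U\ne Z$, then $W=U\otimes X$, and the chain just built shows that $(Z,U)$ is persistent. Otherwise, apply the induction hypothesis to $(Z,U')$, and use (R3) if that pair is resolvable. ∎

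Rule (R2) will be implemented by (L4). For (R3) we need the following construction.

**The three-branch construction.** Let $Z\subseteq U'\subseteq U\subseteq H_t$, and write
$$U^\uparrow=U\otimes X_{t+1}\otimes Y_{t+1}\otimes\dots\otimes X_k\otimes Y_k .$$
Let $\tau$ and $\bar\tau$ be maps on $U$ with kernels $Z$ and $U'$. Suppose that two linear continuations complete this copy and turn $\tau$ into $\varphi$ and $\bar\tau$ into $\psi$. By (L3), we may assume that they have a common schedule. Then $\varphi$ and $\psi$ are defined on $U^\uparrow\otimes G$, where $G$ is the Choi space of their fresh copies. The transparent continuation turns $\bar\tau$ into a map $\chi$ with
$$\ker\chi=U'^{\,\uparrow}\otimes G .$$
Finally, let $\alpha$ be a linear strategy on further fresh copies, not necessarily completed, with Choi space $F$. Let $q$ be any map on $F$.

Using (L1), replace $\tau$ by $\tau\oplus\bar\tau$. Run $\alpha$ on the first summand and transparent steps on the second. By (L1) again, we can pass to
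$$(\tau\otimes\alpha)\oplus(\bar\tau\otimes q)\oplus(\bar\tau\otimes1_F).$$
Now run the three continuations on the three summands. Altogether, a linear continuation turns $\tau$ into
$$\Phi=(\varphi\otimes\alpha)\oplus(\chi\otimes q)\oplus(\psi\otimes1_F). \tag{9}$$

We use this construction twice. The first use removes the common part $K$, working through one component at a time.

Consider $n$ copies stopped after $s$ components together with $m$ complete copies, and put
$$L_s(n,m)=K_s^{\otimes n}\otimes K^{\otimes m}\subseteq H_s^{\otimes n}\otimes H^{\otimes m}.$$
For $s<k$, this is the core of $(\operatorname{marg}K_{s+1})^{\otimes n}\otimes K^{\otimes m}$. Thus (L4) gives:

**(L5)** A map whose kernel is exactly $L_s(n,m)$ has a linear continuation, advancing each stopped copy by one component, that annihilates $L_{s+1}(n,m)$.

One cannot simply iterate (L5), because the new kernel may be too large. The proof of the next lemma restores the exact kernel.

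**Lemma 5.8.** *If $(0,\mathbb C)$ is resolvable, then for some $m$ a linear strategy annihilates $K^{\otimes m}$.*

*Proof.* We show by induction on $s$ that a linear strategy annihilates some $L_s(n,m)$. The case $s=k$ is the claim, and the case $s=0$ holds because $L_0(1,0)=K_0=0$.

Let $s<k$. Let $\alpha$ be a linear strategy with Choi space $F$ that annihilates $L=L_s(n,m)$, and put $q=P_L^\perp$. Call a pair $(Z,U)$ *good* if every map on $U$ with kernel $Z$ has a linear continuation that annihilates
$$\Lambda(U)=(K\cap U^\uparrow)\otimes L_{s+1}(n',m')$$
for some $n',m'$. The second factor refers to the fresh copies of the continuation. We claim that every resolvable pair is good.

Under (R1) we have $K\cap U\subseteq Z$, so no step is needed. Rule (R2) preserves goodness by (L4).

For (R3), let $\tau$ have kernel $Z$ on $U$. In the three-branch construction, use the continuation provided for $\tau|_{U'}$ to obtain $\varphi$, and the one provided for $\bar\tau$ to obtain $\psi$. For the common set of fresh copies, put $\Lambda=\Lambda(U)$ and $\Lambda'=\Lambda(U')$. Then
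$$\varphi\Lambda'=0,\qquad\psi\Lambda=0,\qquad\Lambda\cap\ker\chi=\Lambda' .$$
Restrict (9) to $\Lambda\otimes F$. The third summand vanishes. By (F2), the second has kernel $\Lambda'\otimes F+\Lambda\otimes L$, and the first annihilates this space. So $\Phi$ and $\chi\otimes q$ have the same kernel on $\Lambda\otimes F$.

By (L1) we may replace $\Phi$ by $\chi\otimes q$ on this subspace. The kernel of $q$ is exactly $L$, so (L5) continues it to a map that annihilates $L_{s+1}(n,m)$. The overall continuation annihilates $\Lambda\otimes L_{s+1}(n,m)$, and $(Z,U)$ is good.

In particular $(0,\mathbb C)$ is good, so a linear strategy annihilates some $L_{s+1}(n',m'+1)$. This completes the induction. ∎

The stopped copies of $\alpha$ are opened while another copy is open, and advanced after that copy has been completed. This is the source of crossings in our strategy.

**Lemma 5.9.** *If $(0,\mathbb C)$ is resolvable, then for some $n$ a linear strategy separates $S_1^{\otimes n}$ and $S_2^{\otimes n}$.*

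*Proof.* By Lemma 5.8, take $\alpha$ annihilating $K^{\otimes m}$, and put $q=P^\perp_{K^{\otimes m}}$. Now call $(Z,U)$ good if every map on $U$ with kernel $Z$ has a linear continuation, with some number $m'$ of complete fresh copies, that separates the two spaces
$$\Lambda_i(U)=(S_i\cap U^\uparrow)\otimes S_i^{\otimes m'}.$$
It suffices to show that resolvable pairs are good. Under (R1) no step is needed, and (R2) again follows from (L4).

For (R3), form (9) as before. Now $\psi$ separates the spaces $\Lambda_i=\Lambda_i(U)$, and $\varphi$ separates the spaces $\Lambda_i'=\Lambda_i(U')=\Lambda_i\cap\ker\chi$. Suppose that $v_i\in\Lambda_i\otimes S_i^{\otimes m}$ satisfy $\Phi v_1=\Phi v_2$.

The third component of this vector is zero by (F1). The second is zero by (F1) and (F3). Hence (F2) gives
$$v_i\in\Lambda_i'\otimes S_i^{\otimes m}+\Lambda_i\otimes K^{\otimes m}.$$
Since $\alpha$ annihilates $K^{\otimes m}$, the first component lies in $(\varphi\otimes\alpha)(\Lambda_i'\otimes S_i^{\otimes m})$ for both $i$. It is therefore zero by (F1). So $\Phi v_i=0$, and $(Z,U)$ is good. ∎

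*Proof of Theorem 3.3, part 3.* Necessity was shown in Section 4. If all three obstructions fail, Lemmas 5.7, 5.9 and 5.5 give an adaptive strategy whose two output supports intersect trivially. Repeat it $r$ times and apply Lemma 5.1. ∎

This also proves the claim about decidability. Condition (O1) is a linear system, and (O2) is evaluated by (4). If both fail, run the recursion in the proof of Lemma 5.7 on $(0,\mathbb C)$. Each call at one level makes at most $(\dim H+1)^2$ calls at the next. The outcome is either persistence, which rules out a perfect adaptive strategy, or resolvability, which provides one.

### 5.4 Non-causal strategies

Superpositions of causal orders are known to help in discrimination tasks [17, 19]. Here they offer another way to restore an exact kernel, which works regardless of (O3).

**Theorem 5.10.** *If (O1) and (O2) fail, some non-causal strategy on finitely many copies is perfect.*

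*Proof.* Call a map on $H_s^{\otimes n}\otimes H^{\otimes m}$ *admissible* if it produces a state of trace one from every product of $s$-combs and $k$-combs. Physical continuations preserve this property. We show by induction on $s$ that, for some $n$ and $m$, an admissible map has kernel exactly $L_s(n,m)$. For $s=0$, take the identity on $\mathbb C$, with $n=1$ and $m=0$.

Given such a map at level $s<k$, take the injective step from (L5). Rescale it and implement it by Lemma 5.2 with $m'$ fresh copies, continuing transparently on the second summand. This gives an admissible map $\beta$ that annihilates $L=L_{s+1}(n,m+m')$.

Let $w\cdot1$ be the tester of the transparent strategy on the domain of $\beta$. On two copies of that domain, define
$$T=\frac w2\Big(P_L\otimes\beta^\dagger\beta+P_L^\perp\otimes w1\Big)+\frac w2\Big(\beta^\dagger\beta\otimes P_L+w1\otimes P_L^\perp\Big).$$
Each of the two terms has expectation $\frac12$ on products of combs, so $T^{1/2}$ is admissible. The summands containing $P_L^\perp$ force $\ker T\subseteq L\otimes L$, and all summands vanish there. Hence $\ker T=L_{s+1}(2n,2m+2m')$.

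At $s=k$ we obtain a non-causal strategy that separates the supports, by (F3). Repeat it and apply Lemma 5.1. ∎

Theorems 5.4 and 5.10 prove part 2 and complete the proof of Theorem 3.3.

## 6 Examples

### 6.1 Braiding is necessary

We define two superchannels with the same first component. It stores its input qubit, prepares $(|00\rangle+|11\rangle)/\sqrt2$, stores one half and outputs the other. Write $|xy\rangle$ for the memory basis, where $x$ is the stored input.

The second component takes another qubit. It acts on the memory and this qubit as
$$\rho\mapsto M\rho M^\dagger+\operatorname{Tr}\big[(1-M^\dagger M)\rho\big]\,|e_i\rangle\langle e_i|,$$
$$M=|0\rangle\langle00|\otimes1+\tfrac1{\sqrt2}|1\rangle\langle10|\otimes1+\tfrac1{\sqrt2}|1\rangle\langle01|\otimes\sigma_z .$$
Here $MM^\dagger$ is the identity on two qubits, and the flags $e_1,e_2$ are orthogonal to each other and to the range of $M$. We say that a copy *fails* if the outcome $M$ occurs. Otherwise it reveals $i$.

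**Theorem 6.1.** *These superchannels are discriminated perfectly by two braided uses. No non-crossing strategy, on any number of copies, is perfect.*

*Proof.* We use the schedule $1212$.

1. Feed half of a Bell pair into copy 1. The experimenter now holds two qubits that are correlated with its memory as $\frac12\sum_{xy}|xy\rangle|xy\rangle$.
2. Controlled on these qubits, feed $|1\rangle$ into copy 2 if $xy=00$, and $|0\rangle$ otherwise. Let $u$ label the output qubit.
3. With orthonormal vectors $a_0,a_1,b_0,b_1$ and phases $\phi_0=-1$, $\phi_1=\mathrm i$, apply the unitary
$$|00,u\rangle\mapsto|+\rangle a_u,\quad|11,u\rangle\mapsto|-\rangle a_u,\quad|10,u\rangle\mapsto|+\rangle b_u,\quad|01,u\rangle\mapsto\phi_u|-\rangle b_u .$$
Feed the first qubit into copy 1.

If copy 1 fails, the joint state of the memory of copy 2 and the register is proportional to
$$\sum_u\Big(|1u\rangle\,|0,+\rangle a_u+\frac{1+\phi_u}{\sqrt2}\,|0u\rangle\,|1,+\rangle b_u\Big)=|10\rangle r_1+|11\rangle r_2+|01\rangle r_3,$$
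with $r_1,r_2,r_3$ orthonormal. For the last step, apply an isometry with $r_1\mapsto|+\rangle|0\rangle$ and $r_3\mapsto-|-\rangle|0\rangle$, and feed the first qubit into copy 2. The operator $M$ annihilates the memory state $|11\rangle$, and the other two terms cancel because $\sigma_z|-\rangle=|+\rangle$. So the two copies never both fail.

For the second claim, let $\kappa\in K$ be the Choi vector of the failing branch. Consider a copy whose two steps $V_1,V_2$ are consecutive and injective. For a register vector $r$, put
$$v_x=(\langle x|\otimes1)V_1r,\qquad w_{xy}=V_2(v_x\otimes|y\rangle).$$
The failing branch maps $r$ to a fixed nonzero multiple of
$$|0\rangle w_{00}+\tfrac1{\sqrt2}|1\rangle\big(w_{10}+(\sigma_z\otimes1)w_{01}\big).$$
If this vanishes, then $w_{00}=0$, so $v_0=0$ and $w_{01}=0$. It follows that $w_{10}=0$, so $v_1=0$ and $r=0$. The failing branch is thus an injective map on the register.

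Every non-crossing schedule contains a copy whose steps are consecutive. Replacing that copy by this injective map leaves a non-crossing linear strategy on one copy fewer. By induction $\tau\kappa^{\otimes n}\ne0$, and this vector lies in both output supports. ∎

### 6.2 Successive and nested strategies

Theorem 5.4 mixes successive and nested uses. Neither class suffices alone.

For nested strategies, take superchannels without memory. The first component maps a qubit state $\rho$ to
$$N\rho N^\dagger+\operatorname{Tr}\big[(1-N^\dagger N)\rho\big]\,|e_i\rangle\langle e_i|,\qquad N=\operatorname{diag}(1,\tfrac12),$$
with flags as above. The second has trivial input and outputs $\psi_i$, where $\psi_1,\psi_2$ are distinct non-orthogonal pure states.

Here $K=0$. Condition (O1) fails because $N^\dagger N$ is not a multiple of the identity. So Lemma 5.1, applied to the outputs of transparent uses, gives a perfect successive strategy. A long enough braided schedule contains this strategy, on every other copy.

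A nested strategy, however, uses all first components before any second one. With probability at least $4^{-n}$ no flag appears, and the state is then the same under both hypotheses. What remains is to discriminate $\psi_1^{\otimes n}$ from $\psi_2^{\otimes n}$. The nested Chernoff exponent is therefore finite.

For successive strategies, take the game of Molina and Watrous [12]. One instance is lost with probability at least $\sin^2(\pi/8)$, but a player can be certain to win one of two parallel instances. Let $\Theta_i$ run this game and output $i$ after a win and a fixed symbol after a loss. Two parallel uses are perfect, whereas $n$ successive uses have error at least $\frac12\sin^{2n}(\pi/8)$.

## 7 Applications

### 7.1 Perfect hedging in multi-round games

A $k$-round quantum game is a comb that ends with a binary measurement by the referee [16]. It is described by a decomposition $J=J_{\rm win}+J_{\rm lose}$ into positive operators. A player who uses the strategy $\tau$ on $n$ concurrent instances loses all of them with probability $\operatorname{Tr}\tau J_{\rm lose}^{\otimes n}\tau^\dagger$. *Perfect hedging* means that this probability is zero. Arunachalam, Molina and Russo analyzed it for a family of games with one question and one answer, and asked how general the phenomenon is [20].

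**Corollary 7.1.** *For a finite-dimensional $k$-round game, put $S_1=S_2=K=\operatorname{supp}J_{\rm lose}$. Perfect hedging is possible for some finite number of instances and some schedule if and only if (O2) and (O3) both fail.*

*Proof.* Lemma 4.1, inequality (5), Theorem 4.2 and Lemmas 5.2 and 5.5–5.9 use only the subspaces $S_1,S_2$, and not that they are supports of combs. When $S_1=S_2=K$, separation means annihilation of $K^{\otimes n}$, which is perfect hedging.

Necessity follows from (5) and Theorem 4.2. For sufficiency, note that here (O1) implies (O2) by Lemma 4.1, so (O1) fails as well. Lemmas 5.7, 5.8 and 5.5 then give the strategy. ∎

For one question and one answer, the criterion says that $K$ contains no subspace $|\beta\rangle\otimes X_2$ with $\beta\ne0$. This is the condition that Duan, Severini and Winter found for conclusive exclusion and for zero-error communication with feedback [14]. In general the schedule matters. Treating failure as a loss in Section 6.1 gives a game that can be hedged perfectly by braiding, but by no parallel repetition.

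## 8 Conclusions

We have characterized when two finite-dimensional quantum networks have a finite Chernoff exponent, and when they can be discriminated perfectly by adaptive or by non-causal strategies. Non-crossing schedules reach an infinite exponent whenever any strategy does. Zero error can require crossing schedules, and when (O3) is the only obstruction it requires giving up a fixed order.

Several questions remain open. Our constructions use many copies, and we do not know the optimal number or how many must be open at once. When (O3) is the only obstruction, the precise decay of the adaptive error is known for channels [7], and it would be interesting to determine it for networks. Finally, we do not know whether crossing schedules can improve on non-crossing ones when the Chernoff exponent is finite.
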